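\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vv}{\vartheta}
\newcommand{\dst}{\rightsquigarrow}

\begin{document}
\title{Minimax asymptotics with a continuum of inner solutions}
\author{Claude}
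\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We derive the limiting distribution of the optimal solutions of a sample minimax problem when the inner maximum may be attained on manifolds and the Lagrange multipliers need not be unique. The limit solves a linear semi-infinite program driven by a Gaussian process, with ties broken by a maximum of quadratic functions. Apart from borderline cases, the estimator is root-$N$ consistent exactly when this two-stage program is almost surely solvable. This extends the main theorem of Meitz and Shapiro (2025), which assumes finitely many inner solutions with affinely independent gradients, and corrects the limit stated there. The main tool is a Gaussian coupling for smooth bounded random functions. Its error is $O_p(N^{-1/2})$, with no logarithmic factor and no condition on the covariance. An example shows that the limit theorem fails if boundedness is replaced by moment conditions.

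\bigskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62F12; secondary 60F17, 90C34, 90C47.
\end{abstract}

\section{Introduction}

Many estimators minimize a worst-case sample average. Examples arise in minimum distance estimation \citep{Pollard}, generative adversarial networks \citep{Biau,Meitz} and group robust learning \citep{Guo}. At the population solution the worst case is often far from unique. In a correctly specified minimum distance problem every test function is a worst case. When a largest eigenvalue is minimized and turns out to be multiple, the worst cases form a sphere.

Let $\Gamma\subset\R^n$ and $\Xi\subset\R^m$ be nonempty and compact, let $F(x,\gamma,\xi)$ be measurable in $x$ and continuous in $(\gamma,\xi)$, and let $X_1,X_2,\ldots$ be independent copies of a random vector $X$. The population and sample problems are
\begin{alignat}{2}
\vv^*&:=\min_{\gamma\in\Gamma}\max_{\xi\in\Xi}f(\gamma,\xi),&\qquad f(\gamma,\xi)&:=\E F(X,\gamma,\xi),\label{pop}\\
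\hat\vv_N&:=\min_{\gamma\in\Gamma}\max_{\xi\in\Xi}\hat f_N(\gamma,\xi),&\qquad \hat f_N(\gamma,\xi)&:=N^{-1}\sum_{i=1}^NF(X_i,\gamma,\xi).\label{sam}
\end{alignat}
We suppose that \eqref{pop} has a unique minimizer $\gamma^*$ and call
\[
M:=\arg\max_{\xi\in\Xi}f(\gamma^*,\xi)
\]
the set of inner solutions. Our subject is the limiting distribution of an arbitrary measurable minimizer $\hat\gamma_N$ of \eqref{sam}.

The optimal value was studied by \citet{Sh08} in the convex-concave case. For optimal solutions, \citet{Biau} prove asymptotic normality in an adversarial network problem with a unique solution, while \citet{Meitz} and \citet{Guo} develop methods of inference. The general results of \citet{Sh89}, \citet{KR} and \citet{DDJ} apply to programs whose solutions depend regularly on the data. The work closest to ours is \citet[Theorem 3.1]{MS}. It assumes that $M$ is finite, that the gradients $\nabla_\gamma f(\gamma^*,\xi)$, $\xi\in M$, are affinely independent, that $\gamma^*$ is an interior point, and that a strong second-order condition holds. In particular, $M$ has at most $n+1$ points. For infinite $M$, the minimum distance theory of \citet{Pollard} identifies the limit when a linearized problem has a unique solution, but it does not select among tied solutions.

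We remove the finiteness of $M$ and the affine independence, allow $\gamma^*$ to lie on a polyhedral boundary, and weaken the second-order condition. Let $W$ be the Gaussian limit of $N^{1/2}(\hat f_N-f)(\gamma^*,\cdot)$ on $M$. Our main result, Theorem \ref{main}, obtains the limit of $N^{1/2}(\hat\gamma_N-\gamma^*)$ in two stages. One first minimizes
\[
u\mapsto\max_{\xi\in M}\bigl\{W(\xi)+\nabla_\gamma f(\gamma^*,\xi)^\top u\bigr\}.
\]
Among the minimizers one then minimizes an explicit maximum of random quadratic functions. If no solution exists, the limit is the point at infinity. The theorem thus also gives a necessary and sufficient condition for root-$N$ consistency. It covers the setting of \citet{MS}, where it shows that the limit stated in that paper lacks two terms; Example \ref{ex-wrong} confirms this by direct calculation.

The two-stage structure is familiar from deterministic sensitivity analysis along a fixed path of perturbations; see \citet{GJ}, \citet{Sh88}, \citet{BCS} and \citet[Chapters 4 and 5]{BS}. Our deterministic estimates adapt the arguments of these authors. The new difficulty is statistical. The solution set of the first stage is a discontinuous function of $W$, and the terms that break its ties have relative size $N^{-1/2}$. Weak convergence of the empirical process leaves room for much larger errors, which could break the ties differently. Example \ref{ex-unbounded} shows that this can happen even when $F$ is infinitely differentiable and all moments are finite.

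Section \ref{sec-coupling} resolves the difficulty for smooth bounded random functions, by coupling the empirical process with its Gaussian limit at distance $O_p(N^{-1/2})$. This order is optimal, as lattice variables show. The approximations of \citet{KMT} and \citet{BM} cover rougher classes but lose a logarithm or a power of $N$, and so does the finite-dimensional bound of \citet{Zhai} combined with truncation. Our argument cannot afford any such loss. Section \ref{sec-sol} proves the limit theorem and gives examples, and Section \ref{sec-concl} concludes.

Throughout, $\dst$ denotes weak convergence, $\tv$ the total variation distance between laws, and $\overline{\R^n}=\R^n\cup\{\infty\}$ the one-point compactification. For a compact set $I$, the space $C(I)$ carries the sup-norm and the set $\mathcal P(I)$ of probability measures carries the weak topology. We write $x_{\le k}$ for the first $k$ coordinates of a vector $x$ and $x_{>k}$ for the others.

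\section{Gaussian approximation of the sample objective}\label{sec-coupling}

Let $V$ be a random element of a separable Banach space $\mathbb B$. Later $\mathbb B$ will be $C(M)$.

\begin{assumption}\label{ass-series}
We have $V=\sum_j\chi_j\psi_j$ with nonrandom $\psi_j\in\mathbb B$ and centered real random variables $\chi_j$, and one of the following holds.
\begin{itemize}
\item[(a)] The sum is finite and the $\chi_j$ are square integrable.
\item[(b)] For some constant $K$ and all $j\ge1$, $|\chi_j|\le1$ and $\|\psi_j\|\le Kj^{-10}$.
\end{itemize}
\end{assumption}

The dependence among the $\chi_j$ is arbitrary. Let $V_i=\sum_j\chi_{ij}\psi_j$ be independent copies of $V$, and put $W_N:=N^{-1/2}\sum_{i\le N}V_i$. Put $W:=\sum_j\chi'_j\psi_j$, where $(\chi'_j)$ is a centered Gaussian sequence with the covariances of $(\chi_j)$. We shall add a random element of order $N^{-1/2}$ to $W_N$ and compare the result with a similarly perturbed $W$ in total variation, after truncating both series.

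\subsection{Smoothing and replacement}

In this section $C$ denotes absolute constants. Each occurrence of $\N$ denotes a standard normal vector of the appropriate dimension, independent of everything else. For a random vector $J$ and $\sigma>0$ we write $J^\sigma:=J+\sigma\N$.

\begin{lemma}\label{lem-smooth}
Let $J\in\R^l$ satisfy $\E\|J\|^2\le c_0l$, where $c_0$ is an absolute constant, and $|\E e^{i\omega^\top J}|\le e^{-\|\omega\|^2/3}$ for all $\omega$. Then $\tv(J,J^\sigma)\le Cl^{3/4}\sigma^{1/2}$.
\end{lemma}

\begin{proof}
The vector $J$ has a density $p$. Fix a Schwartz function $\beta$ on $\R$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. For a unit vector $e$, $0<s\le1$ and $\rho>0$, put $p_\rho(x):=\int p(x-\tau e)\rho\beta(\rho\tau)\,d\tau$. Then $\|p_\rho(\cdot+se)-p_\rho\|_1\le s\rho\|\beta'\|_1$. Fourier inversion gives
\[
\|p-p_\rho\|_\infty\le(2\pi)^{-l}\int_{|e^\top\omega|>\rho}e^{-\|\omega\|^2/3}d\omega
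\le(2\pi)^{-l}(6\pi)^{l/2}e^{-\rho^2/6}\le e^{-\rho^2/6}.
\]
The centered ball of radius $2(l/s)^{1/2}$ has volume at most $(C/s)^{l/2}$. By Chebyshev's inequality, each of $p$ and $p(\cdot+se)$ has mass at most $c_0s$ outside it. Hence
\[
\|p(\cdot+se)-p\|_1\le Cs\rho+2(C/s)^{l/2}e^{-\rho^2/6}+2c_0s .
\]
If $\rho$ is a large absolute multiple of $(l/s)^{1/2}$, the right side is at most $C(ls)^{1/2}$. For $s>1$ this bound on the left side is trivial. Averaging over the shift $\sigma\N$ proves the lemma.
\end{proof}

The next lemma is a variant of Lindeberg's method in which only some of the coordinates are replaced. Its error is small when those coordinates are small.

\begin{lemma}\label{lem-replace}
Let $0\le k<l$, and let $\zeta_i=(\zeta_i',\zeta_i'')\in\R^k\times\R^{l-k}$, $i\le N$, be IID and centered with covariance matrix $I/N$. Put $A=\sum_i\zeta_i$, and let $J\in\R^l$ be independent of the $\zeta_i$. Then
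\[
\tv\bigl((A+J)^\sigma,((A_{\le k},\N)+J)^\sigma\bigr)
\le C\sigma^{-3}\bigl(N\,\E[\|\zeta_1''\|\,\|\zeta_1\|^2]+l^{3/2}N^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
For a Borel set $O$ put $g(x):=\Pr(x+\sigma\N\in O)$. The third derivative of $g$ has norm at most $C\sigma^{-3}$ as a trilinear form. For $x=(x',x'')$ and any $z$,
\[
g(z+x)-g(z+(x',0))=\int_0^1\nabla g\bigl(z+(x',sx'')\bigr)^\top(0,x'')\,ds .
\]
Expand $\nabla g$ to first order about $z$. The right side becomes a polynomial in $x$ of degree at most two, plus an error of at most $C\sigma^{-3}\|x''\|\,\|x\|^2$.

Now replace $\zeta_i$ by $(\zeta_i',N^{-1/2}\N)$ for one $i$ at a time, taking for $z$ the sum of $J$ and the other summands. The two vectors have the same first block, so the terms $g(z+(\zeta_i',0))$ cancel. They have the same mean and covariance and are independent of $z$, so the polynomials have equal expectations. The expected error for the new vector is at most $C\sigma^{-3}(l/N)^{3/2}$. Summing over $i$ gives the bound.
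\end{proof}

\subsection{The coupling}

We use smoothing variables whose characteristic functions have compact support, a classical device in local limit theory (e.g., \citealp{Stone}). To pass to infinite dimension we standardize by a triangular matrix, which preserves the decay of the coordinates, and replace the coordinates in dyadic blocks.

\begin{proposition}\label{prop-coupling}
Suppose that Assumption \ref{ass-series} holds. On an extension of the probability space there are random elements $W'_N$, each distributed as $W$, such that the sequence $N^{1/2}(W_N-W'_N)$ is tight in $\mathbb B$.
\end{proposition}

\begin{proof}
Let $b_1,b_2,\ldots$ be IID, independent of the sample, with density proportional to $x^{-4}\sin^4(x/8)$. They are centered with finite variance, and their characteristic function vanishes outside $[-1/2,1/2]$.

In case (a) we may assume that $\chi=(\chi_1,\ldots,\chi_d)$ has identity covariance. Its characteristic function is then bounded in modulus by $e^{-\|\theta\|^2/4}$ on some ball about zero. Let $S$ be the sum of the $N$ copies of $\chi$. Let $B$ be a fixed multiple of $(b_1,\ldots,b_d)$ whose characteristic function vanishes outside that ball. The characteristic functions of $N^{-1/2}(S+B)$ tend to $e^{-\|\omega\|^2/2}$ and are dominated by $e^{-\|\omega\|^2/4}$. By Fourier inversion and Scheff\'e's lemma, $\tv(N^{-1/2}(S+B),\N)\to0$. Under a maximal coupling, $N^{1/2}(W_N-W'_N)=-\sum_jB_j\psi_j$ with probability tending to one. This proves case (a), and we turn to case (b).

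\emph{Step 1: standardization.} Put $d:=\lfloor N^{1/16}\rfloor$ and
\[
\alpha_i:=(j^{-8}\chi_{ij})_{j\le d},\quad S:=\sum_{i\le N}\alpha_i,\quad B:=(j^{-6}b_j)_{j\le d},\quad Z:=N^{-1/2}\sum_{i\le N}g_i,
\]
where the $g_i$ are further independent standard normal vectors in $\R^d$. Let $\Sigma$ be the covariance matrix of $\alpha_1$. Take the Cholesky factorization $(N\Sigma+I)^{-1}=R^\top R$, with $R$ upper triangular. Then $\|R\|\le1$, and therefore
\begin{equation}\label{tri}
\|(Rx)_{>k}\|\le\|x_{>k}\|,\qquad x\in\R^d,\ k\ge0.
\end{equation}
Put $A:=R(S+Z)$ and $L:=A+RB$. The vector $A$ is the sum of the IID vectors $R(\alpha_i+N^{-1/2}g_i)$, which have covariance $I/N$.

Let $\epsilon_k$ be the essential supremum of $\|(R\alpha_1)_{>k}\|$. By \eqref{tri}, $\epsilon_k\le k^{-15/2}$ for $k\ge1$. We claim that $\epsilon_0\to0$ as $N\to\infty$. Let $\Sigma_\infty$ be the covariance operator of $(j^{-8}\chi_j)_{j\ge1}$ in $\ell^2$. The support of this sequence is compact and orthogonal to the kernel of $\Sigma_\infty$. For $x$ in the support,
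\[
\|Rx_{\le d}\|^2=\sup_{\theta\in\R^d}\{2\theta^\top x_{\le d}-\theta^\top(N\Sigma+I)\theta\}\le\langle x,(N\Sigma_\infty+I)^{-1}x\rangle .
\]
The right side decreases to zero by the spectral theorem, uniformly on the support by Dini's theorem. This proves the claim.

The vectors $(R\alpha_1)_{\le l}$ and $N^{-1/2}(Rg_1)_{\le l}$ are independent, each has second moment at most $l/N$, and the second is Gaussian. Lemma \ref{lem-replace} therefore gives, for $0\le k<l\le d$,
\begin{equation}\label{block}
\tv\bigl((L_{\le l})^\sigma,((A_{\le k},\N)+(RB)_{\le l})^\sigma\bigr)\le C\sigma^{-3}l\bigl(\epsilon_k+(l/N)^{1/2}\bigr).
\end{equation}

\emph{Step 2: the characteristic function of $L$.} Let $\omega\in\R^d$ and $\theta=R^\top\omega$. If $\E e^{i\theta^\top B}\ne0$, then $|\theta_j|\le j^6/2$ for all $j$, so $|\theta^\top\alpha_1|\le\frac12\sum_jj^{-2}<1$. A third-order Taylor bound then gives $|\E e^{i\theta^\top\alpha_1}|\le1-\theta^\top\Sigma\theta/3$. Hence, for every $\omega$,
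\[
|\E e^{i\omega^\top L}|\le\exp\{-\theta^\top(N\Sigma+I)\theta/3\}=e^{-\|\omega\|^2/3}.
\]
Since $\E\|RB\|^2\le C$, Lemma \ref{lem-smooth} applies to the $l$-dimensional vectors $L_{\le l}$, $(L_{\le k},\N)$ and $\N+(RB)_{\le l}$.

\emph{Step 3: the later coordinates.} Let $1\le k<l\le\min\{2k,d\}$ and $\sigma=k^{-2}$. Since $N^{-1/2}\le k^{-8}$, the right side of \eqref{block} is at most $Ck^{-1/2}$. In the second vector of \eqref{block}, replace the coordinates $k+1,\ldots,l$ of $RB$ by zeros. Conditionally on all variables but the smoothing noise, this shifts a normal vector with covariance $\sigma^2I$. By \eqref{tri}, the cost in total variation is at most $\sigma^{-1}\E\|B_{>k}\|\le Ck^{-7/2}$. The resulting vector is $(L_{\le k},\N)^\sigma$. Removing the smoothing from both vectors by Lemma \ref{lem-smooth}, we get
\[
\tv\bigl(L_{\le l},(L_{\le k},\N)\bigr)\le Ck^{-1/4}.
\]
Appending independent normal coordinates to both vectors does not change this distance. Summation over dyadic blocks yields
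\begin{equation}\label{later}
\tv\bigl(L,(L_{\le k},\N)\bigr)\le Ck^{-1/4},\qquad 1\le k\le d.
\end{equation}

\emph{Step 4: the first coordinates.} Fix $l$. Apply \eqref{block} with $k=0$ and Lemma \ref{lem-smooth}, let $N\to\infty$, and then let $\sigma\to0$. Since $\epsilon_0\to0$, this gives $\tv(L_{\le l},\N+(RB)_{\le l})\to0$. In $\R^d$ we also have
\[
\tv\bigl(\N+((RB)_{\le l},0),\N+RB\bigr)\le\E\|B_{>l}\|\le Cl^{-11/2}.
\]
Together with \eqref{later}, these bounds give $\limsup_N\tv(L,\N+RB)\le Cl^{-1/4}$. As $l$ is arbitrary, the limit is zero.

\emph{Step 5: conclusion.} Put $S':=(N^{1/2}j^{-8}\chi'_j)_{j\le d}$, and let $(Z',B')$ be a copy of $(Z,B)$ independent of $(\chi'_j)$. Multiplying by $R^{-1}$ in Step 4 gives $\tv(S+Z+B,S'+Z'+B')\to0$. Take a maximal coupling of these two sums, and generate $((\chi'_j)_{j\ge1},Z',B')$ from its conditional law given the second sum. Let $W'_N:=\sum_j\chi'_j\psi_j$.

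The terms with $j>d$ contribute to $N^{1/2}(W_N-W'_N)$ an element of expected norm at most $2KN^{1/2}\sum_{j>d}j^{-10}$, which tends to zero. With probability tending to one, the other terms contribute
\[
\sum_{j\le d}j^8(Z'_j+B'_j-Z_j-B_j)\psi_j .
\]
Here the $j$th term lies on the line $\R\psi_j$ and has expected norm at most $CKj^{-2}$, uniformly in $N$. These sums are thus approximated in probability, uniformly in $N$, by tight finite-dimensional sequences. So they are tight.
\end{proof}

\section{Asymptotics of the sample minimizers}\label{sec-sol}

\subsection{Preliminaries}

We first fix the geometry of the feasible sets and the smoothness of $F$.

\begin{assumption}\label{ass-sets}
\mbox{}
\begin{itemize}
\item[(i)] Problem \eqref{pop} has a unique minimizer $\gamma^*$. Near $\gamma^*$ the set $\Gamma$ coincides with $\gamma^*+\T$, where $\T$ is a polyhedral convex cone. The set $M$ lies in the interior of $\Xi$.
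\item[(ii)] The variable $\sup_{\Gamma\times\Xi}|F(X,\cdot)|$ is integrable. On a fixed open neighborhood of $\{\gamma^*\}\times M$, the function $F(X,\cdot)$ is almost surely $C^2$, with $|F|+\|\nabla F\|\le C_1(X)$ and $\|\nabla^2F\|\le C_2(X)$, where $\E C_1(X)^2<\infty$ and $\E C_2(X)<\infty$.
\end{itemize}
\end{assumption}

An interior point $\gamma^*$ corresponds to $\T=\R^n$. By (ii), $f$ is $C^2$ near $\{\gamma^*\}\times M$. For $\xi\in M$ put $a(\xi):=\nabla_\gamma f(\gamma^*,\xi)$ and $D(\xi):=\nabla^2f(\gamma^*,\xi)$, with blocks $D_{\gamma\gamma},D_{\gamma\xi},D_{\xi\gamma},D_{\xi\xi}$.

\begin{assumption}\label{ass-inner}
The set $M$ is a finite disjoint union of compact $C^1$ submanifolds without boundary, of any dimensions. At each $\xi\in M$ the kernel of $D_{\xi\xi}(\xi)$ is the tangent space of $M$.
\end{assumption}

For finite $M$ this says that the matrices $D_{\xi\xi}(\xi)$ are nonsingular, as in \citet{MS}. In general, by \citet{RB}, it is equivalent to the growth condition $f(\gamma^*,\xi)\le\vv^*-c\dist(\xi,M)^2$ for some $c>0$; we do not use this equivalence. The matrix $D_{\xi\xi}(\xi)$ is negative definite on the normal space of $M$ at $\xi$, uniformly in $\xi$. Its rank is locally constant, so its Moore--Penrose inverse $D_{\xi\xi}^+$ is continuous on $M$.

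The next assumption imposes nothing when $M$ is finite.

\begin{assumption}\label{ass-noise}
If $M$ is infinite, then $\E C_2(X)^2<\infty$ and one of the following holds.
\begin{itemize}
\item[(a)] The restriction of $F(X,\gamma^*,\cdot)$ to $M$ lies almost surely in a fixed finite-dimensional space.
\item[(b)] On a fixed neighborhood of $M$, the function $F(X,\gamma^*,\cdot)-f(\gamma^*,\cdot)$ is almost surely $C^{10m}$, and its derivatives of orders $0,\ldots,10m$ are bounded by a nonrandom constant.
\end{itemize}
\end{assumption}

Condition (b) holds, for instance, if $X$ is bounded and $F$ is jointly smooth. Define random functions on $M$ by
\[
W_N:=N^{1/2}(\hat f_N-f)(\gamma^*,\cdot),\qquad Y_N:=N^{1/2}\nabla(\hat f_N-f)(\gamma^*,\cdot),
\]
where the gradient is taken in both variables. The central limit theorem for Lipschitz classes \citep[Example 19.7]{vdV}, or the ordinary one if $M$ is finite, gives
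\begin{equation}\label{clt}
(W_N,Y_N)\dst(W,Y)\quad\text{in }C(M)\times C(M)^{n+m}.
\end{equation}
Here $(W,Y)$ is centered Gaussian with the covariances of $(F,\nabla F)(X,\gamma^*,\cdot)$.

\begin{lemma}\label{lem-series}
Under Assumptions \ref{ass-sets} and \ref{ass-noise}, the random element $V=F(X,\gamma^*,\cdot)-\vv^*$ of $C(M)$ satisfies Assumption \ref{ass-series}.
\end{lemma}

\begin{proof}
Only case (b) needs an argument. Multiply $F(X,\gamma^*,\cdot)-f(\gamma^*,\cdot)$ by a smooth cutoff that equals one on $M$ and has compact support in the given neighborhood. Expand the product in the real trigonometric system of a large cube, ordered by the norm of the frequency. The $j$th frequency has norm of order $j^{1/m}$. Integrating by parts $10m$ times bounds the $j$th coefficient by $Kj^{-10}$, with $K$ nonrandom. The series converges uniformly and its coefficients are centered. Take $\chi_j$ to be the $j$th coefficient divided by $Kj^{-10}$.
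\end{proof}

\subsection{The linearized problem and its multipliers}

For $w\in C(M)$ consider the linear semi-infinite program
\begin{equation}\label{lin}
\ell(w):=\inf_{u\in\T}\Psi(u,w),\qquad\Psi(u,w):=\max_{\xi\in M}\{w(\xi)+a(\xi)^\top u\}.
\end{equation}
Let $U(w)$ be its solution set, which is closed and convex but may be empty.

Write $a_\mu:=\int a\,d\mu$. If $I\subset M$ is nonempty and compact and $\mathcal K\subset\R^n$ is a convex cone, the minimax theorem on $\mathcal K\times\mathcal P(I)$ gives
\begin{equation}\label{dual}
\inf_{u\in\mathcal K}\max_{I}\{w+a^\top u\}
=\max\Bigl\{\int w\,d\mu:\mu\in\mathcal P(I),\ a_\mu^\top u\ge0\ \text{for all }u\in\mathcal K\Bigr\},
\end{equation}
with $\max\emptyset=-\infty$. The optimality of $\gamma^*$ and Danskin's theorem give $\ell(0)=0$. So the compact set of Lagrange multipliers
\[
\Lambda:=\{\mu\in\mathcal P(M):a_\mu^\top u\ge0\ \text{for all }u\in\T\}
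\]
is nonempty, and $\ell(w)=\max_{\mu\in\Lambda}\int w\,d\mu$. Let $\Lambda(w)$ be the set of maximizers. The function $\ell$ is convex and Lipschitz, and the maps $U$ and $\Lambda(\cdot)$ have closed graphs.

For $u\in U(w)$ put $I(u):=\{\xi\in M:w(\xi)+a(\xi)^\top u=\ell(w)\}$. Every $\mu\in\Lambda$ satisfies $\int w\,d\mu\le\int(w+a^\top u)\,d\mu\le\ell(w)$. Hence
\begin{equation}\label{slack}
\Lambda(w)=\{\mu\in\Lambda:\mu(I(u))=1,\ a_\mu^\top u=0\}.
\end{equation}

We turn to the second-order terms. For $y=(y_\gamma,y_\xi)\in C(M)^{n+m}$ and $\xi\in M$ let
\[
q_y(\xi,u):=\max_v\bigl\{y(\xi)^\top(u,v)+\tfrac12(u,v)^\top D(\xi)(u,v)\bigr\},
\]
where $v$ ranges over the normal space of $M$ at $\xi$. Explicitly,
\begin{gather}
q_y(\cdot,u)=\tfrac12u^\top Hu+(y_\gamma-D_{\gamma\xi}D_{\xi\xi}^+y_\xi)^\top u-\tfrac12y_\xi^\top D_{\xi\xi}^+y_\xi,\label{q}\\
H:=D_{\gamma\gamma}-D_{\gamma\xi}D_{\xi\xi}^+D_{\xi\gamma}.\notag
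\end{gather}
All coefficients are continuous on $M$. Write $H_\mu:=\int H\,d\mu$. The critical cone is $\C:=U(0)=\{h\in\T:a^\top h\le0\text{ on }M\}$, and we put
\[
\kappa(w):=\min_{h\in\C,\ \|h\|=1}\ \max_{\mu\in\Lambda(w)}h^\top H_\mu h,
\]
with $\kappa(w)=+\infty$ if $\C=\{0\}$. The limit of the estimator will be described by the program
\begin{equation}\label{limit}
\min_{u\in U(W)}Q(u),\qquad Q(u):=\max_{\mu\in\Lambda(W)}\int q_Y(\xi,u)\,d\mu(\xi).
\end{equation}

\begin{assumption}\label{ass-second}
Almost surely, $\kappa(W)\ne0$ and program \eqref{limit} has at most one solution.
\end{assumption}

Negative curvature is allowed, and the program need not be feasible. The following sufficient condition involves only $f$. When $M$ is finite and the multiplier is unique, it is Assumption 3.4 of \citet{MS}. Since $H\succeq D_{\gamma\gamma}$, it holds whenever $D_{\gamma\gamma}$ is positive definite on $M$.

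\begin{lemma}\label{lem-strong}
Suppose that, for every $\mu\in\Lambda$, the matrix $H_\mu$ is positive definite on $\mathcal L_\mu:=\{h:a^\top h=0\ \mu\text{-a.e.}\}$. Then $\kappa(w)>0$ for all $w$, and Assumption \ref{ass-second} holds.
\end{lemma}

\begin{proof}
If $h\in\C$ and $\mu\in\Lambda$, then $a^\top h\le0$ on $M$ and $a_\mu^\top h\ge0$, so $h\in\mathcal L_\mu$. This gives $\kappa(w)>0$. By \eqref{slack}, differences of points of $U(W)$ lie in $\mathcal L_\mu$ for all $\mu\in\Lambda(W)$. On $U(W)$ the function $Q$ is thus an attained maximum of strictly convex functions, so it is strictly convex.
\end{proof}

\subsection{Second-order approximation of perturbed problems}

This subsection is deterministic, and Assumptions \ref{ass-sets} and \ref{ass-inner} are in force. Fix a compact neighborhood $\mathcal O$ of $\{\gamma^*\}\times M$ inside the neighborhood of Assumption \ref{ass-sets}(ii).

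\begin{definition}\label{def-adm}
Let $t=t_N\downarrow0$. A sequence of functions $\phi_N$, continuous on $\Gamma\times\Xi$ and $C^2$ on $\mathcal O$, is \emph{admissible with limit $(w,r,y)$} if the following hold.
\begin{itemize}
\item[(i)] $\phi_N\to f$ uniformly on $\Gamma\times\Xi$, and $\nabla^2\phi_N\to\nabla^2f$ uniformly on $\mathcal O$.
\item[(ii)] On $M$ we have $\phi_N(\gamma^*,\cdot)=\vv^*+tw_N+t^2r_N$ and $\nabla\phi_N(\gamma^*,\cdot)=\nabla f(\gamma^*,\cdot)+ty_N$, where the continuous functions $w_N,r_N,y_N$ converge uniformly to $w,r,y$.
\item[(iii)] Every point of $U(w)$ is a limit of points of $U(w_N)$, and every point of $\Lambda(w)$ is a limit of points of $\Lambda(w_N)$.
\end{itemize}
\end{definition}

Put $\varphi_N(\gamma):=\max_{\xi\in\Xi}\phi_N(\gamma,\xi)-\vv^*$. We first reduce this maximum to one over $M$.

\begin{lemma}\label{lem-reduce}
If $(\phi_N)$ is admissible, $u_N\in\T$ and $tu_N\to0$, then
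\[
\varphi_N(\gamma^*+tu_N)=\max_M\bigl\{t(w_N+a^\top u_N)+t^2(r+q_y(\cdot,u_N))\bigr\}+o\bigl(t^2(1+\|u_N\|^2)\bigr).
\]
\end{lemma}

\begin{proof}
We have $\nabla_\xi f(\gamma^*,\cdot)=0$ on $M$. For $z=(u_N,v)$ with $tv\to0$, Taylor's formula gives, uniformly in $\xi\in M$,
\begin{multline}\label{taylor}
\phi_N(\gamma^*+tu_N,\xi+tv)-\vv^*=t\bigl(w_N(\xi)+a(\xi)^\top u_N\bigr)\\
+t^2\bigl(r(\xi)+y(\xi)^\top z+\tfrac12z^\top D(\xi)z\bigr)+o\bigl(t^2(1+\|z\|^2)\bigr).
\end{multline}
The vector $v$ that attains $q_y(\xi,u_N)$ is $O(1+\|u_N\|)$, uniformly in $\xi$. So $\xi+tv\in\Xi$ for large $N$, and inserting this $v$ proves the lower bound.

Conversely, let $\xi_N'$ maximize $\phi_N(\gamma^*+tu_N,\cdot)$. Uniform convergence gives $\dist(\xi'_N,M)\to0$. Write $\xi'_N=\xi_N+tv_N$, where $\xi_N$ is a nearest point of $M$. Then $v_N$ is normal to $M$ at $\xi_N$. Compare \eqref{taylor} at $v=v_N$ and at $v=0$, and use the uniform negative definiteness on normal spaces. For some $c>0$ this gives
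\[
c\|v_N\|^2\le O(1+\|u_N\|)\|v_N\|+o(1+\|u_N\|^2+\|v_N\|^2).
\]
Thus $v_N=O(1+\|u_N\|)$, and \eqref{taylor} gives the upper bound.
\end{proof}

\begin{proposition}\label{prop-det}
Let $(\phi_N)$ be admissible with limit $(w,r,y)$, and put
\[
G(u):=\max_{\mu\in\Lambda(w)}\int\bigl(r+q_y(\cdot,u)\bigr)d\mu .
\]
Let $\gamma_N$ minimize $\varphi_N$ over $\Gamma$, and suppose that $u_N:=(\gamma_N-\gamma^*)/t$ converges to $\bar u\in\overline{\R^n}$.
\begin{itemize}
\item[(i)] If $\bar u\ne\infty$, then $\bar u\in U(w)$, the point $\bar u$ minimizes $G$ over $U(w)$, and $\varphi_N(\gamma_N)=t\ell(w_N)+t^2G(\bar u)+o(t^2)$.
\item[(ii)] If $U(w)\ne\emptyset$ and $\kappa(w)>0$, then $\bar u\ne\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Uniform convergence gives $\gamma_N\to\gamma^*$. Hence $tu_N\to0$, and $u_N\in\T$ for large $N$. Put $\Delta_N:=t^{-2}(\varphi_N(\gamma_N)-t\ell(w_N))$. We first show that
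\begin{equation}\label{upper}
\limsup_N\Delta_N\le G(u)\qquad\text{for every }u\in U(w).
\end{equation}
Choose $u'_N\in U(w_N)$ with $u'_N\to u$, and let $h\in\T+\R u$. Then $u'_N+th\in\T$ for large $N$, because each linear inequality defining $\T$ is either strict at $u$ or satisfied by $h$. Lemma \ref{lem-reduce} at $u'_N+th$ gives
\[
\Delta_N\le\max_M\bigl\{t^{-1}(w_N+a^\top u'_N-\ell(w_N))+a^\top h+r+q_y(\cdot,u)\bigr\}+o(1).
\]
The first term in braces is nonpositive. It tends to $-\infty$ uniformly outside any neighborhood of $I(u)$. Therefore
\[
\limsup_N\Delta_N\le\max_{I(u)}\{a^\top h+r+q_y(\cdot,u)\}.
\]
By \eqref{dual} and \eqref{slack}, the infimum of the right side over $h\in\T+\R u$ is $G(u)$. This proves \eqref{upper}.

(i) By Lemma \ref{lem-reduce}, $t^{-1}\varphi_N(\gamma_N)\to\Psi(\bar u,w)$ and $t^{-1}\varphi_N(\gamma^*+tu)\to\Psi(u,w)$ for each $u\in\T$. So $\bar u\in U(w)$. Given $\mu\in\Lambda(w)$, choose $\mu_N\in\Lambda(w_N)$ with $\mu_N\to\mu$. Since $u_N\in\T$,
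\begin{equation}\label{mult}
\int(w_N+a^\top u_N)\,d\mu_N\ge\ell(w_N).
\end{equation}
Bounding the maximum in Lemma \ref{lem-reduce} below by the $\mu_N$-average gives $\liminf\Delta_N\ge\int(r+q_y(\cdot,\bar u))d\mu$. Hence $\liminf\Delta_N\ge G(\bar u)$, and (i) follows from \eqref{upper}.

(ii) Suppose that $\rho_N:=\|u_N\|\to\infty$, and pass to a subsequence with $u_N/\rho_N\to h\in\T$. By \eqref{upper}, $\Delta_N$ is bounded above. Lemma \ref{lem-reduce} then gives, uniformly on $M$,
\[
w_N+a^\top u_N+\tfrac t2u_N^\top Hu_N\le\ell(w_N)+o(t\rho_N^2).
\]
Dividing by $\rho_N$ and using $t\rho_N\to0$ shows that $h\in\C$. Now take $\mu$ and $\mu_N$ as in (i), integrate against $\mu_N$, use \eqref{mult} and divide by $t\rho_N^2$. We obtain $h^\top H_\mu h\le0$ for every $\mu\in\Lambda(w)$, which contradicts $\kappa(w)>0$.
\end{proof}

\subsection{The limiting distribution}

The obvious choice $w_N=W_N$ need not satisfy Definition \ref{def-adm}(iii). We use the coupled Gaussian process instead. Its law does not depend on $N$, so even discontinuous functions of it converge in law. The price is the term $r$, which turns out to add only a constant to the objective. The argument for this last point is related to that of \citet[Lemma 2.6]{KP}.

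\begin{lemma}\label{lem-rep}
Suppose that Assumptions \ref{ass-sets}--\ref{ass-noise} hold. Every subsequence of $(\hat f_N,\hat\gamma_N)$ has a further subsequence with versions, defined on one probability space together with $(W,Y)$ and a random $r\in C(M)$, such that almost surely:
\begin{itemize}
\item[(i)] $(\hat f_N)$ is admissible with $t=N^{-1/2}$ and limit $(W,r,Y)$;
\item[(ii)] $\int r\,d\mu$ has the same value for all $\mu\in\Lambda(W)$;
\item[(iii)] $N^{1/2}(\hat\gamma_N-\gamma^*)$ and $N^{1/4}(\hat\gamma_N-\gamma^*)$ converge in $\overline{\R^n}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-series} and Proposition \ref{prop-coupling}, $W_N=W'_N+tr_N$, where $W'_N$ has the law of $W$ and $(r_N)$ is tight.

Fix a metric on $\mathcal P(M)$. Let $\Theta(w)\in[0,1]^{\mathbb N}$ list the numbers $\min\{1,\dist(u,U(w))\}$ and $\min\{1,\dist(\mu,\Lambda(w))\}$, where $u$ and $\mu$ range over countable dense subsets of $\R^n$ and $\mathcal P(M)$. Since the graphs of $U$ and $\Lambda(\cdot)$ are closed, each coordinate of $\Theta$ is lower semicontinuous, hence Borel. Each coordinate can therefore be approximated by continuous functions in $L^1$ of the law of $W$. The approximation error at $W'_N$ has the same law for every $N$. It follows from \eqref{clt} that
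\[
(W'_N,\Theta(W'_N),Y_N)\dst(W,\Theta(W),Y).
\]

Append $r_N$ and the two rescaled errors in (iii), and pass to a jointly convergent subsequence by Prokhorov's theorem. Append also $\hat f_N$. By the uniform law of large numbers it tends to $f$ in the separable space normed by the sup-norm on $\Gamma\times\Xi$ and the $C^2$-norm on $\mathcal O$. Skorokhod's representation theorem makes all these convergences almost sure, and preserves the Borel relations among the variables. The convergence $\Theta(W'_N)\to\Theta(W)$ implies Definition \ref{def-adm}(iii) with $w_N=W'_N$. This proves (i) and (iii).

For (ii) we recall two facts \citep[Theorems 2.4.5 and 3.6.1]{Bog}. The support $E$ of $W$ is the closure of its Cameron--Martin space $\mathcal H$, and the laws of $W$ and $W+e$ are equivalent for $e\in\mathcal H$.

The space $E$ is the intersection of the kernels of countably many continuous linear functionals. Each of them has variance zero at $W$, hence also at $W_N$. So $W_N$, $r_N$ and $r$ lie in $E$ almost surely.

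Fix $e\in\mathcal H$. The convex function $s\mapsto\ell(W+se)$ is differentiable at all but countably many $s$. By Fubini's theorem there is a fixed $s$ at which it is almost surely differentiable. By the equivalence of laws, the same is true at $s=0$. For every $\mu\in\Lambda(W)$ the number $\int e\,d\mu$ is a subgradient at $0$, so it does not depend on $\mu$. Almost surely this holds for all $e$ in a countable subset of $\mathcal H$ that is dense in $E$. It then holds for all $e\in E$ at once, and in particular for $e=r$.
\end{proof}

We can now state the main result. Under Assumption \ref{ass-second}, let $\eta$ be the solution of \eqref{limit} if there is one, and let $\eta:=\infty$ otherwise. The map $U$ is closed-valued and measurable, and $Q$ is continuous in $u$ and Borel in $(W,Y)$. So $\eta$ is a measurable function of $(W,Y)$ \citep[Theorem 14.37]{RW}.

\begin{theorem}\label{main}
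Suppose that Assumptions \ref{ass-sets}--\ref{ass-second} hold. Then
\begin{equation}\label{mainlimit}
N^{1/2}(\hat\gamma_N-\gamma^*)\dst\eta\qquad\text{in }\overline{\R^n}.
\end{equation}
Up to a null set, $\eta$ is finite exactly on the event
\begin{equation}\label{event}
\{U(W)\ne\emptyset\ \text{ and }\ \kappa(W)>0\}.
\end{equation}
In particular, $\hat\gamma_N-\gamma^*=O_p(N^{-1/2})$ if and only if this event has probability one. In that case \eqref{mainlimit} holds in $\R^n$, jointly with
\begin{equation}\label{value}
N(\hat\vv_N-\vv^*)-N^{1/2}\ell(W_N)\dst Q(\eta).
\end{equation}
\end{theorem}

\begin{proof}
Given a subsequence, take the further subsequence and the versions of Lemma \ref{lem-rep}. Let $\bar u$ be the limit of $N^{1/2}(\hat\gamma_N-\gamma^*)$. By part (ii) of that lemma, the function $G$ of Proposition \ref{prop-det} equals $Q+c$, where $c$ is the common value of $\int r\,d\mu$ on $\Lambda(W)$. So $\bar u$ solves \eqref{limit} whenever it is finite.

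On the event \eqref{event}, $\bar u$ is finite by Proposition \ref{prop-det}(ii), and hence $\bar u=\eta$. Off this event, \eqref{limit} almost surely has no solution. This is clear if $U(W)=\emptyset$. Otherwise $\kappa(W)<0$; take $u\in U(W)$ and a unit vector $h\in\C$ attaining $\kappa(W)$. Then $u+sh\in U(W)$ for $s\ge0$, and
\[
Q(u+sh)\le\tfrac12s^2\kappa(W)+O(s)\to-\infty .
\]
Thus $\bar u=\infty=\eta$ off the event \eqref{event}. The limit law does not depend on the subsequence, which proves \eqref{mainlimit} and the criterion for root-$N$ consistency.

For \eqref{value}, choose $\mu_N\in\Lambda(W'_N)$ and $\nu_N\in\Lambda(W_N)$. Then
\[
\int r_N\,d\mu_N\le t^{-1}\bigl(\ell(W_N)-\ell(W'_N)\bigr)\le\int r_N\,d\nu_N .
\]
All cluster points of $(\mu_N)$ and $(\nu_N)$ lie in $\Lambda(W)$, so both bounds tend to $c$. Subtracting this from the expansion in Proposition \ref{prop-det}(i) gives \eqref{value}.
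\end{proof}

The set $U(w)$ is nonempty for every $w$ in two important cases. If $a(M)$ is finite, \eqref{lin} is a linear program with finite value. If $\T=\R^n$ and zero lies in the relative interior of the convex hull of $a(M)$, then $\Psi(\cdot,w)$ is coercive on the span of $a(M)$ and constant in the orthogonal directions. In either case the condition of Lemma \ref{lem-strong} yields a root-$N$ limit law in $\R^n$.

The same estimates give the rate on the event $\{\kappa(W)<0\}$. Since $\Lambda(0)=\Lambda$, the hypothesis $\kappa(0)>0$ below is the usual second-order sufficient condition for \eqref{pop}.

\begin{corollary}\label{cor-quarter}
Suppose that Assumptions \ref{ass-sets}--\ref{ass-noise} hold and $\kappa(0)>0$. Then $\hat\gamma_N-\gamma^*=O_p(N^{-1/4})$. For every weak limit point $(W,\bar h)$ of $(W_N,N^{1/4}(\hat\gamma_N-\gamma^*))$, the vector $\bar h$ almost surely solves
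\begin{equation}\label{quarter}
\min_{h\in\C}\max_{\mu\in\Lambda}\Bigl\{\int W\,d\mu+\tfrac12h^\top H_\mu h\Bigr\}.
\end{equation}
Moreover, $\bar h\ne0$ on $\{\kappa(W)<0\}$ and $\bar h=0$ on $\{\kappa(W)>0\}$.
\end{corollary}

\begin{proof}
The versions in Lemma \ref{lem-rep} are also admissible with $t=N^{-1/4}$, $w_N=0$, $r_N=W_N$ and $y_N=tY_N$, and the limit is then $(0,W,0)$. Proposition \ref{prop-det} gives the first two assertions.

If $\kappa(W)<0$, let $h$ attain $\kappa(W)$ and evaluate the objective of \eqref{quarter} at $s^{1/2}h$. By Danskin's theorem its right derivative at $s=0$ is $\kappa(W)/2<0$, so zero is not a solution. If $\kappa(W)>0$, restricting $\mu$ to $\Lambda(W)$ shows that the objective exceeds its value $\ell(W)$ at zero for all nonzero $h\in\C$.
\end{proof}

\begin{remark}\label{rem-finite}
Consider the setting of \citet{MS}. There $\T=\R^n$, $M=\{\xi_1,\ldots,\xi_k\}$, and $\Lambda$ consists of one measure $\sum_i\lambda_i\delta_{\xi_i}$. Put $Z:=Y_\gamma-D_{\gamma\xi}D_{\xi\xi}^{-1}Y_\xi$. By Theorem \ref{main}, the limit is the solution of
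\[
\begin{array}{cl}
\min\limits_{u\in\R^n}&\sum_i\lambda_i\bigl(Z(\xi_i)^\top u+\tfrac12u^\top H(\xi_i)u\bigr)\\[4pt]
\text{s.t.}&a(\xi_i)^\top u+W(\xi_i)=\sum_j\lambda_jW(\xi_j)\quad\text{if }\lambda_i>0,\\[2pt]
&a(\xi_i)^\top u+W(\xi_i)\le\sum_j\lambda_jW(\xi_j)\quad\text{if }\lambda_i=0.
\end{array}
\]
This has the form known for regular programs with estimated constraints \citep{Sh89,KR}. The limit stated in the April 2025 version of \citet{MS} differs in two respects. It has no $W$ in the constraints, because the quadratic approximation used there omits the sampling errors in the $k$ local maximum values. It also has $Y_\gamma$ in place of $Z$, which omits the effect of the displacement of the inner maximizers.
\end{remark}

\begin{example}\label{ex-wrong}
Both corrections are needed. Let $\Gamma=[-1,1]$ and $\Xi=[-2,2]$, let $X=\pm1$ with equal probabilities, and let $\bar X_N$ be the sample mean.

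For $F=\xi(\gamma-X)-(\xi^2-1)^2$, the inner maximum in \eqref{sam} is at least $|\gamma-\bar X_N|$ and vanishes at $\gamma=\bar X_N$. So $\hat\gamma_N=\bar X_N$. All the assumptions of \citet[Theorem 3.1]{MS} hold, with $M=\{-1,1\}$, $a(\pm1)=\pm1$ and $\lambda=(\frac12,\frac12)$. But the program in that theorem has zero as its only feasible point, which would give $\hat\gamma_N=o_p(N^{-1/2})$.

For $F=\xi(\gamma-X)-\xi^2/2$, the inner maximum is $(\gamma-\bar X_N)^2/2$, and again $\hat\gamma_N=\bar X_N$. Here $M=\{0\}$ and $Y_\gamma=0$, so the limit is due entirely to the second term of $Z$.
\end{example}

\begin{remark}\label{rem-manifold}
The results also apply when $\Xi$ is a compact smooth submanifold without boundary, such as a sphere or a finite set. Replace $\Xi$ by a closed tubular neighborhood with projection $\pi$, and replace $F$ by $F(x,\gamma,\pi(\xi))-\|\xi-\pi(\xi)\|^2$. This changes neither the inner maxima nor $M$.

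For example, $F=\xi^\top A(X,\gamma)\xi$ on the unit sphere gives the problem of minimizing the largest eigenvalue of the symmetric matrix $\E A(X,\gamma)$. Here $M$ is the unit sphere of the leading eigenspace. Assumption \ref{ass-inner} and condition (a) of Assumption \ref{ass-noise} hold whatever the multiplicity of the eigenvalue.
\end{remark}

\begin{example}
The following problems show a tie, and the two ways in which \eqref{event} can fail. In each, $\Gamma=[-1,1]$, $\gamma^*=0$, the random coefficients are independent standard normal variables, and $\zeta$ is standard normal.

(a) Let $\Xi=\{-1,0,1\}$ and $F=\gamma^2/2+(\xi-X')\gamma+X^{(\xi)}$. With probability $1/2$, the set $U(W)$ is the nondegenerate interval $[W(-1)-W(0),\,W(0)-W(1)]$. Otherwise it is the point $(W(-1)-W(1))/2$. The limit $\eta$ is the projection onto $U(W)$ of a variable $\zeta$ independent of $W$.

(b) Let $\Xi$ be the unit circle and $F=\gamma^2/2+\gamma(\xi_1-1)+X\xi_2$. Then $\Psi(u,W)=(u^2+\zeta^2)^{1/2}-u$, so $U(W)=\emptyset$ almost surely. The first-order condition of the sample problem is $\bar X_N^2=\hat\gamma_N^2((1-\hat\gamma_N)^{-2}-1)$. Hence $N^{1/3}\hat\gamma_N\dst(\zeta^2/2)^{1/3}$, although $F$ is strongly convex in $\gamma$.

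(c) Let $\Xi=\{0,1\}$ and $F=(1-2\xi)\gamma^2+\xi X$. Then $\kappa(0)=2$, while $\kappa(W)=-2$ with probability $1/2$. For $\bar X_N\le2$ we have $|\hat\gamma_N|=(\max\{\bar X_N,0\}/2)^{1/2}$, in agreement with Corollary \ref{cor-quarter}.
\end{example}

\begin{remark}
When $\kappa(W)=0$, the objects $a$, $D$, $W$ and $Y$ do not determine the rate. They all vanish for both $F=\gamma^4-X\gamma^3$ and $F=\gamma^4-X\gamma^2$, with $\Xi$ a single point and $X$ standard normal. The rates are $N^{-1/2}$ and $N^{-1/4}$, respectively.
\end{remark}

We finish by showing that the nonrandom bound in Assumption \ref{ass-noise}(b) cannot be replaced by moment conditions.

\begin{example}\label{ex-unbounded}
Let $\Gamma=[-1,1]$, let $\Xi$ be the unit circle, and let $\beta_j\ge0$ be smooth functions on $\Xi$ with disjoint supports and maximum one. Split the positive integers into consecutive blocks $J_k$ with $k^3\le\sum_{j\in J_k}1/j\le2k^3$. Let $N_k$ be a rapidly increasing sequence of integers.

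For $j\in J_k$ put $c_j:=k^5N_k^{-1/2}$. Let $\varepsilon_j$ be symmetric, with $|\varepsilon_j|=kN_k^{1/2}$ with probability $1/(jk^2N_k)$ and $\varepsilon_j=0$ otherwise. Take the $\varepsilon_j$ independent. Each has variance $1/j$. Define
\[
F:=\tfrac12\gamma^2+\sum_jc_j\beta_j(\xi)(\varepsilon_j-\gamma).
\]
Block $J_k$ contains a nonzero $\varepsilon_j$ with probability at most $2k/N_k$, and $c_j|\varepsilon_j|\le k^6$ on that block. Let $N_k$ grow fast enough. Then only finitely many $\varepsilon_j$ are nonzero, so the sequence can be encoded by an integer $X$. Also $F$ and $f$ are $C^\infty$, and the sup-norm of each derivative of $F$ has moments of all orders.

Here $\gamma^*=0$, $M=\Xi$ and $H=1$. All our assumptions hold except the nonrandom bound in Assumption \ref{ass-noise}(b). We have $Q(u)=u^2/2$ and $\Psi(u,W)=\sup_jc_j\max\{\zeta_j-u,0\}$, with independent $\zeta_j\sim N(0,1/j)$. Thus $\eta=\sup_j\zeta_j$, which is almost surely finite.

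Now take $N=N_k$, and let $\bar\varepsilon_j$ be the sample means. The sample problem minimizes
\[
\hat\varphi(\gamma)=\tfrac12\gamma^2+\sup_jc_j\max\{\bar\varepsilon_j-\gamma,0\}.
\]
For $j\in J_k$, consider the event that exactly one observation of $\varepsilon_j$ is nonzero and that this observation is positive. These events are independent, and their probabilities are at least a constant times $1/(jk^2)$. So with probability tending to one, $\bar\varepsilon_j=kN^{-1/2}$ for some $j\in J_k$. In that case $\hat\varphi(\gamma)\ge k^6/(2N)$ for all $\gamma\le kN^{-1/2}/2$.

On the other hand, with probability tending to one the sample contains no nonzero entry from later blocks, and $\E\sum_{j\le\max J_k}\bar\varepsilon_j^2\le2k^4/N$. Hence $\hat\varphi(\sup_j\bar\varepsilon_j)=O_p(k^4/N)$. It follows that
\[
\Pr\bigl(N_k^{1/2}\hat\gamma_{N_k}>k/2\bigr)\to1,
\]
so $N^{1/2}\hat\gamma_N$ is not even tight.
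\end{example}

\section{Conclusion}\label{sec-concl}

We have obtained the limiting distribution of sample minimax solutions without requiring finitely many inner solutions or unique multipliers, together with a criterion for root-$N$ consistency and a second-order expansion of the optimal value. With finitely many inner solutions, two derivatives and the usual moment conditions suffice. With a continuum, no amount of smoothness and moments suffices, but smoothness with a nonrandom bound does.

We have not tried to optimize the order $10m$ in Assumption \ref{ass-noise}. The results retain the uniqueness of $\gamma^*$ and the nondegeneracy of the inner problem in directions normal to $M$, and they do not give the exact rate when the linearized problem has no solution.

\end{document}
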